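# CUBIC-COST MINIMUM RESIDUAL METHODS FOR DISSIPATIVE LYAPUNOV EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a large Lyapunov equation $AP+PA^*+BB^*=0$ onto a subspace of dimension $n$ gives either a small Lyapunov equation (the Galerkin method) or a matrix least squares problem (the minimum residual, or GMRES, method). The first costs $O(n^3)$ operations. We prove that, if $A$ is stable and $A+A^*\preceq0$, the second can be solved to accuracy $\varepsilon\|BB^*\|_F$ in the residual with $O(n^3\log(1/\varepsilon))$ operations. A residual within a factor $1+\varepsilon$ of the minimum costs $O(n^3\log(n/\varepsilon))$. The constants are independent of the subspace, the block size and the conditioning. The counts assume exact arithmetic and the customary cubic cost of a Schur decomposition. The proof constructs a multilevel preconditioner from a universal decay law for the characteristic values of two Riccati equations. It extends to Sylvester, discrete-time and generalised Lyapunov equations under corresponding separation conditions. We also show that the same operation count for all stable $A$ would give a cubic-cost solver for arbitrary multiterm matrix equations.

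**Key words.** GMRES, Lyapunov matrix equation, matrix least squares, algebraic Riccati equation, multilevel preconditioning, displacement structure

**AMS subject classifications.** 65F45, 65F08, 65F20, 15A24, 68Q25

## 1. Introduction.

This paper is concerned with the cost of minimising the residual of the Lyapunov equation

$$AP+PA^*+BB^*=0,\qquad A\in\mathbb C^{N\times N},\quad B\in\mathbb C^{N\times p},\tag{1}$$

over a given subspace. In model reduction and control, $N$ is usually too large for $P$ to be stored. One therefore seeks $P\approx VXV^*$, where $V$ has $n\ll N$ orthonormal columns whose span contains the range of $B$. Write

$$AV=VF+V_\perp C,\qquad B=VB_V,$$

where $[V\ V_\perp]$ has orthonormal columns and $C$ has at most $n$ rows. After $m$ steps of the block Arnoldi process without breakdown, $n=mp$, $F$ is block Hessenberg, and $C$ has $p$ rows. The squared Frobenius norm of the residual of $VXV^*$ is

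$$\|FX+XF^*+B_VB_V^*\|_F^2+\|CX\|_F^2+\|XC^*\|_F^2 .\tag{2}$$

Saad's Galerkin method [14] makes the first term vanish. This takes $O(n^3)$ operations by the Bartels–Stewart algorithm [3]. Jaimoukha and Kasenally [6], and independently Hu and Reichel [5] for Sylvester equations, proposed minimising the whole of (2). The residual is then the smallest that the subspace allows, and it cannot increase when the subspace grows.

The obstacle is cost. The normal equation of (2), which is the GMRES equation [6, (36)], has four terms in $X$, and Schur decompositions do not triangularise it. The operation count for the solver in [6] contains terms of order $n^4p$ and $n^3p^3$, and its authors called for more efficient solvers.

Lin and Simoncini [10] studied further solvers, including preconditioned inner iterations. Theirs is the work closest to the present paper. Palitta and Simoncini [12] and Lund and Palitta [11] still identify the cost of the least squares problem as the main reason that minimum residual methods are little used. The remedy in [11] is to give up exact minimisation and solve a modified Galerkin equation. We know of no published solver for (2) whose cost is cubic in $n$ uniformly in the block size and the conditioning.

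We give such a solver for every stable *dissipative* matrix, meaning $A+A^*\preceq0$. The strict form of this inequality is the usual hypothesis guaranteeing that the Galerkin solution exists. Under it, therefore, minimising the residual to any fixed accuracy is of the same order of cost as Galerkin projection. This is a complexity result in exact arithmetic. Its constants are large, and we make no claim about rounding errors.

The proof has three ingredients.

1. A Riccati equation yields a square Sylvester operator whose normal operator dominates that of (2). The discrepancy is governed by numbers $\mu_1\ge\dots\ge\mu_n$, and we prove that $\mu_k<4n/k$ for all dissipative data.
2. Truncating the $\mu_k$ at a level $t$ gives a chain of operators joining the two problems. Multiplying $t$ by $\tau$ changes the operator by a factor $O(\tau)$ and divides the bound on the number of truncated directions by $\tau$.
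3. With $k$ truncated directions, an iteration can be performed in $O(n^2k+n^2\log n)$ operations.

Each level of the chain thus needs $O(\sqrt\tau)$ iterations on a problem that is about $\tau$ times cheaper, and the total cost is a convergent series.

Several of the tools are classical. The link between Riccati equations and spectral factorisation is described by Willems [19]. The $\mu_k$ are the squares of the LQG characteristic values of Jonckheere and Silverman [7] for the system $(F,I,C)$. Nested Chebyshev iteration comes from Axelsson and Vassilevski [2] and is also the basis of the recursion of Spielman and Teng [18]. The third ingredient uses Pan's idea of changing the displacement operator [13]. Fast products with matrices of large displacement rank are developed by Bostan, Jeannerod, Mouilleron and Schost [4]; we prove the version needed here directly.

Section 2 states the main theorem and constructs the chain. Section 3 turns the chain into an algorithm. Section 4 treats other matrix equations, §5 examines what happens without dissipativity, and §6 lists some open questions.

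## 2. The minimum residual problem.

We use $\langle X,Y\rangle=\operatorname{tr}(Y^*X)$. An unmarked norm is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ is the spectral norm. A matrix is *stable* if its eigenvalues have negative real parts. For Hermitian $M$ and $M'$, we write $M\boxtimes M'$ for the operator $X\mapsto MXM'$. For positive semidefinite factors this operator is positive semidefinite, and it is monotone in each factor.

It is convenient to allow different coefficients on the two sides. For $i=1,2$, let $F_i$ be $n\times n$, with $n\ge2$, and let $C_i$ have $n$ columns and at most $n$ rows. Define

$$\mathcal LX=F_1X+XF_2^*,\qquad \mathcal TX=(\mathcal LX,\ C_1X,\ XC_2^*),\qquad \mathcal Q=\mathcal T^*\mathcal T .$$

**PROBLEM 2.1.** Given $R=(R_0,R_1,R_2)$, find the matrix $X_\star$ that attains $\rho_\star:=\min_X\|\mathcal TX-R\|$.

**ASSUMPTION 2.1.** For $i=1,2$, the matrix $G_i:=-\frac12(F_i+F_i^*)$ is positive semidefinite, and no eigenvector of $F_i$ with eigenvalue on the imaginary axis lies in $\ker C_i$.

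Problem (2) is the case $F_i=F$, $C_i=C$, $R=(-B_VB_V^*,0,0)$. It satisfies the assumption whenever $A$ is stable and dissipative, because $Fv=\lambda v$ and $Cv=0$ imply $AVv=\lambda Vv$. Theorem 2.4 below shows that the assumption makes $X_\star$ unique.

We count exact arithmetic operations, square roots and comparisons, and we allow the fast Fourier transform. As in [6], a Schur decomposition of order $O(n)$ is charged $O(n^3)$ operations. Only a bounded number of these are used. We fix $\omega\in(5/2,3]$ and an algorithm that multiplies $n\times n$ matrices in $O(n^\omega)$ operations. Ordinary multiplication gives $\omega=3$.

**THEOREM 2.1.** *Let Assumption 2.1 hold. In $O(n^3)$ operations one can set up a positive definite operator $\mathcal B$ that can be applied in $O(n^\omega)$ operations and satisfies*

$$\lambda_{\max}(\mathcal{BQ})/\lambda_{\min}(\mathcal{BQ})\le1314 .$$

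*Moreover, for $0<\varepsilon\le\frac12$:*

(a) *a matrix $X$ with $\|\mathcal T(X-X_\star)\|\le\varepsilon\|R\|$ can be computed in $O(n^3+n^\omega\log(1/\varepsilon))$ operations;*

(b) *a matrix $X$ with $\|\mathcal T(X-X_\star)\|\le\varepsilon\rho_\star$, and hence $\|\mathcal TX-R\|\le\sqrt{1+\varepsilon^2}\,\rho_\star$, can be computed in $O(n^3+n^\omega\log(n/\varepsilon))$ operations.*

*The implied constants do not depend on the data.*

For (2), uniqueness implies that $X_\star$ is Hermitian, and real when the data are real. Taking the Hermitian part of $X$, and its real part for real data, does not increase $\|\mathcal T(X-X_\star)\|$.

The proof occupies the rest of this section and the next.

### 2.1. Two Riccati equations.

We omit the index $i$ when only one side is involved. For Hermitian $Y$, put

$$\operatorname{Ric}(Y)=Y^2-F^*Y-YF .$$

We use the following standard fact [8]. If no eigenvector of $F$ with eigenvalue on the imaginary axis lies in $\ker C$, then $\operatorname{Ric}(Z)=C^*C$ has a Hermitian solution for which $F-Z$ is stable. This solution is positive semidefinite, and it can be computed from an ordered Schur decomposition of order $2n$ [9].

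Applying this fact to $F$ and to $-F$ gives $Z,W\succeq0$ such that

$$F^*Z+ZF=Z^2-C^*C,\qquad F^*W+WF=C^*C-W^2,\tag{3}$$

with $F-Z$ and $-F-W$ stable. Thus $\operatorname{Ric}(Z)=\operatorname{Ric}(-W)=C^*C$.

In fact $W\succ0$. If $Wv=0$, the second equation gives first $Cv=0$ and then $WFv=0$. A nontrivial $\ker W$ would therefore contain an eigenvector $Fv=\lambda v$, with $\operatorname{Re}\lambda\le0$ by dissipativity. Then $(-F-W)v=-\lambda v$ contradicts stability.

**LEMMA 2.2.** *For every Hermitian $Y$ and every $X$,*

$$\|\mathcal LX-YX\|^2=\|\mathcal LX\|^2+\operatorname{tr}\big(X^*\operatorname{Ric}_1(Y)X\big)+2\langle (Y\boxtimes G_2)X,X\rangle .\tag{4}$$

*Consequently, with $q_1(X):=\|\mathcal LX\|^2+\|C_1X\|^2$,*

$$2\langle (W_1\boxtimes G_2)X,X\rangle\le q_1(X),\qquad \|W_1X\|\le2\|\mathcal TX\| .\tag{5}$$

*Proof.* Expand the left side of (4). The term $\|YX\|^2$ and the cross term with $F_1X$ give the trace. The other cross term is

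$$-2\operatorname{Re}\langle XF_2^*,YX\rangle=2\operatorname{tr}(X^*YXG_2).$$

Taking $Y=-W_1$ gives

$$\|\mathcal LX+W_1X\|^2+2\langle (W_1\boxtimes G_2)X,X\rangle=q_1(X).$$

Both terms on the left are nonnegative. This proves the first inequality in (5), and the second follows from $W_1X=(\mathcal LX+W_1X)-\mathcal LX$. □

Replacing $X$ by $X^*$ interchanges the two sides. Each one-sided statement therefore has a mirror image, which we use without further comment.

### 2.2. Decay of the characteristic values.

**DEFINITION 2.1.** The *characteristic values* $\mu_1\ge\dots\ge\mu_n\ge0$ are the eigenvalues of $W^{-1}Z$. We fix a simultaneous congruence

$$W=EE^*,\qquad Z=E\operatorname{diag}(\mu_k)E^*,$$

and for $t\ge1$ we set $Z(t)=E\operatorname{diag}(\min\{\mu_k,t\})E^*$.

The next estimate is what makes the final cost independent of the data.

**THEOREM 2.3.** *Under Assumption 2.1,*

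$$\mu_1\le n,\qquad \mu_k\le\frac{4n}{k}-3\quad(1\le k\le n).\tag{6}$$

*Proof.* Multiply the second equation in (3) by $W^{-1}$ on both sides and take the trace:

$$\|CW^{-1}\|^2=n-2\operatorname{tr}(GW^{-1})\le n .\tag{7}$$

Let $Zv=\mu_1Wv$ with $v\ne0$, and put $w=Wv$. By (3),

$$\mu_1^2\|w\|^2-2\mu_1\operatorname{Re}\langle Fv,w\rangle=\|Cv\|^2,\qquad \|w\|^2+2\operatorname{Re}\langle Fv,w\rangle=\|Cv\|^2 .$$

Add $\mu_1$ times the second identity to the first and divide by $1+\mu_1$. The result is $\mu_1\|w\|^2=\|CW^{-1}w\|^2$, so (7) gives $\mu_1\le n$.

Next let $t\ge1$ and $K=Z+tW\succ0$. From (3),

$$F^*K+KF=Z^2-tW^2+(t-1)C^*C .$$

Multiplying by $K^{-1}$ on both sides and taking the trace gives

$$\|ZK^{-1}\|^2-t\|WK^{-1}\|^2+(t-1)\|CK^{-1}\|^2=-2\operatorname{tr}(GK^{-1})\le0 .$$

Put $M=ZK^{-1}$, so that $tWK^{-1}=I-M$. It follows that $t\|M\|^2\le\|I-M\|^2$, that is,

$$(t-1)\|M\|^2+2\operatorname{Re}\operatorname{tr}M\le n .$$

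The eigenvalues of $M$ are $\chi_j=\mu_j/(\mu_j+t)\ge0$, and $\sum\chi_j^2\le\|M\|^2$ by Schur's inequality. Hence

$$(t-1)\sum_j\chi_j^2+2\sum_j\chi_j\le n .$$

If $\mu_k\ge1$, choose $t=\mu_k$. Then $\chi_1,\dots,\chi_k\ge\frac12$, and so $k(\mu_k+3)/4\le n$. If $\mu_k<1$, the assertion holds because $4n/k-3\ge1$. □

Now define the Sylvester operator

$$\mathcal SX=(F_1-Z_1)X+X(F_2-Z_2)^* .$$

It is invertible because both coefficient matrices are stable.

**THEOREM 2.4.** *Under Assumption 2.1,*

$$\mathcal S^*\mathcal S=\mathcal Q+2\,(Z_1\boxtimes G_2+G_1\boxtimes Z_2+Z_1\boxtimes Z_2),\tag{8}$$

*and, with $\gamma=1+2\sqrt{n+1}$,*

$$\|\mathcal TX\|\le\|\mathcal SX\|\le\gamma\|\mathcal TX\| .\tag{9}$$

*Proof.* Since $\mathcal SX=\mathcal LX-Z_1X-XZ_2$,

$$\|\mathcal SX\|^2=\|\mathcal LX-Z_1X\|^2+\|\mathcal LX-XZ_2\|^2-\|\mathcal LX\|^2+2\langle Z_1XZ_2,X\rangle .$$

Applying (4) to the first two terms gives (8), and hence the lower bound in (9). Since $Z_1\preceq nW_1$, (4) and (5) also give

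$$\|\mathcal LX-Z_1X\|^2\le(n+1)\,q_1(X).\tag{10}$$

The upper bound follows from $\mathcal SX=(\mathcal LX-Z_1X)+(\mathcal LX-XZ_2)-\mathcal LX$. □

Preconditioning with $\mathcal S$ alone thus gives an iteration bound of order $\sqrt n\log(1/\varepsilon)$. To remove the dependence on $n$, we use all of the inequalities (6).

### 2.3. A chain of operators.

For $t\ge1$, truncate the correction in (8):

$$\mathcal P_t=\mathcal Q+2\,\big(Z_1(t)\boxtimes G_2+G_1\boxtimes Z_2(t)\big),\qquad \mathcal Q_t=\mathcal P_t+2\,Z_1(t)\boxtimes Z_2(t).\tag{11}$$

The last term appears to grow quadratically in $t$, which would be too fast for the recursion of §3. We show that $\mathcal Q_t$ grows only linearly. The reason is that $Z(t)$ is comparable to a solution of a Riccati inequality. This solution is a multiple of the parallel sum [1] of $Z$ and $(t+1)W$.

**LEMMA 2.5.** *For $t\ge1$, the matrix $Y=tZ\,(Z+(t+1)W)^{-1}W$ is Hermitian and satisfies*

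$$\tfrac13Z(t)\preceq Y\preceq Z(t),\qquad \operatorname{Ric}(Y)\preceq C^*C .$$

*Proof.* We have

$$Y=E\operatorname{diag}\Big(\frac{t\mu_k}{\mu_k+t+1}\Big)E^* .$$

The first assertion follows from $\max\{\mu,t\}\le\mu+t+1\le3\max\{\mu,t\}$.

For the second, put $s=t+1$, $\theta=1-1/s$ and $K=Z+sW$. Split a vector $x$ as $x=u+v$, where

$$u=sK^{-1}Wx,\qquad v=K^{-1}Zx .$$

Since $ZK^{-1}W=WK^{-1}Z$, we have $Zu=sWv=:w$ and $Yx=\theta w$. By (3),

$$
\begin{aligned}
-2\operatorname{Re}\langle Fx,w\rangle&=-2\operatorname{Re}\langle Fu,Zu\rangle-2s\operatorname{Re}\langle Fv,Wv\rangle\\
&=\|Cu\|^2-s\|Cv\|^2-\theta\|w\|^2 .
\end{aligned}
$$

Therefore

$$x^*\operatorname{Ric}(Y)x=\theta^2\|w\|^2-2\theta\operatorname{Re}\langle Fx,w\rangle=\theta\big(\|Cu\|^2-s\|Cv\|^2\big).$$

Finally, $Cu=Cx-Cv$ and $\theta+1/s=1$. Convexity gives $\|Cu\|^2\le\theta^{-1}\|Cx\|^2+s\|Cv\|^2$, so $x^*\operatorname{Ric}(Y)x\le\|Cx\|^2$. □

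**THEOREM 2.6.** *Under Assumption 2.1, for all $t,\tau\ge1$,*

$$\mathcal Q\preceq\mathcal Q_1\preceq219\,\mathcal Q,\qquad \mathcal Q_t\preceq\mathcal Q_{\tau t}\preceq73\,\tau\,\mathcal Q_t .\tag{12}$$

*Moreover, $\mathcal Q_t=\mathcal S^*\mathcal S$ for $t\ge n$.*

*Proof.* Let $Y_1,Y_2$ be given by Lemma 2.5. That lemma and (4) give $\|\mathcal LX-Y_1X\|^2\le\langle\mathcal P_tX,X\rangle$. The same bound holds for $\|\mathcal LX\|^2$, so

$$\|Y_1X\|\le2\langle\mathcal P_tX,X\rangle^{1/2},$$

and likewise for $\|XY_2\|$. Hence

$$\langle (Z_1(t)\boxtimes Z_2(t))X,X\rangle\le9\langle XY_2,Y_1X\rangle\le36\langle\mathcal P_tX,X\rangle .$$

This proves $\mathcal P_t\preceq\mathcal Q_t\preceq73\,\mathcal P_t$.

Since $Z_i(t)\preceq Z_i(\tau t)\preceq\tau Z_i(t)$, the operator $\mathcal Q_t$ is nondecreasing in $t$, and $\mathcal P_{\tau t}\preceq\tau\mathcal P_t$. Since $Z_i(1)\preceq W_i$, (5) gives $\mathcal P_1\preceq3\mathcal Q$. These facts prove (12). For $t\ge n$, Theorem 2.3 gives $Z_i(t)=Z_i$, and (8) applies. □

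## 3. The multilevel solver.

In this section we invert the operators of the chain approximately, each with the help of its successor. The inner iterations must avoid products of full $n\times n$ matrices, so we first write the chain in low-rank form. Assumption 2.1 is in force throughout.

### 3.1. Low-rank form of the chain.

Fix integers $\tau,\nu\ge2$ such that

$$\nu^2\ge438\,\tau,\qquad 2\nu\le\tau^{\omega-2}.\tag{13}$$

They exist because $\omega>5/2$. For $\omega=3$ we may take $\tau=2^{11}$ and $\nu=2^{10}$. Let $J$ be the least integer with $\tau^J\ge n$, and set

$$k_j=\min\{n,\lfloor4n/\tau^j\rfloor\}\quad(0\le j<J),\qquad k_J=0 .$$

By Theorem 2.3, at most $k_j$ characteristic values on either side exceed $\tau^j$. Thus

$$Z_i-Z_i(\tau^j)=E_{ij}\Sigma_{ij}E_{ij}^*,$$

where $E_{ij}$ consists of the first $k_j$ columns of $E_i$ and $\Sigma_{ij}$ is diagonal. Define

$$\Gamma_jX=(E_{1j}^*X,\ XE_{2j}),\qquad\text{so that}\qquad \Gamma_j^*(U,U')=E_{1j}U+U'E_{2j}^*,$$

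and

$$\mathcal D_j(U,U')=2\,\big(\Sigma_{1j}U(G_2+Z_2),\ (G_1+Z_1(\tau^j))U'\Sigma_{2j}\big).$$

Subtracting (11) from (8) gives

$$\mathcal Q_{\tau^j}=\mathcal S^*\mathcal S-\Gamma_j^*\mathcal D_j\Gamma_j .\tag{14}$$

We shall need coefficient matrices with distinct eigenvalues. Put $\delta=\lambda_{\min}(W_1)/(20\gamma)$. Subtract numbers in $[0,\delta]$ from the diagonal of a Schur form of $F_i-Z_i$ so as to make its entries distinct. This gives stable matrices

$$\hat F_i=\Phi_i\Lambda_i\Phi_i^{-1},\qquad\|\hat F_i-(F_i-Z_i)\|_2\le\delta,$$

where $\Lambda_i$ is diagonal with distinct entries. The matrices $\Phi_i^{\pm1}$ cost $O(n^3)$ operations. Define

$$\hat{\mathcal S}X=\hat F_1X+X\hat F_2^*,\qquad\mathcal M=\hat{\mathcal S}^*\hat{\mathcal S},\qquad\mathcal M_j=\mathcal M-\Gamma_j^*\mathcal D_j\Gamma_j .$$

With the eigenvectors available, $\mathcal M^{-1}$ can be applied in $O(n^\omega)$ operations.

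**LEMMA 3.1.** *We have $\mathcal M_J=\mathcal M$ and*

$$\tfrac12\mathcal Q\preceq\mathcal M_0\preceq\tfrac{657}2\mathcal Q,\qquad \mathcal M_j\preceq\mathcal M_{j+1}\preceq219\,\tau\,\mathcal M_j\quad(0\le j<J).\tag{15}$$

*Proof.* By (5),

$$\|(\hat{\mathcal S}-\mathcal S)X\|\le2\delta\|X\|\le\|\mathcal TX\|/(5\gamma).$$

Together with (9), this gives

$$\big|\,\|\hat{\mathcal S}X\|^2-\|\mathcal SX\|^2\big|\le\big(\tfrac25+\tfrac1{25}\big)\|\mathcal TX\|^2\le\tfrac12\|\mathcal TX\|^2 .$$

By (14), $\mathcal M_j=\mathcal Q_{\tau^j}+(\mathcal M-\mathcal S^*\mathcal S)$. The $\mathcal M_j$ are therefore nondecreasing, and $\frac12\mathcal Q_{\tau^j}\preceq\mathcal M_j\preceq\frac32\mathcal Q_{\tau^j}$. Now apply (12). □

### 3.2. Applying the compressed inverse.

The operator $\mathcal C_j=\Gamma_j\mathcal M^{-1}\Gamma_j^*$ involves two Sylvester solves of order $n$. It can nevertheless be applied at a cost that decreases with $k_j$.

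**LEMMA 3.2.** *After $O(n^3)$ operations of preparation for all levels together, each $\mathcal C_j$, $0\le j<J$, can be applied in $O(n^2k_j^{\omega-2}+n^2\log n)$ operations.*

*Proof.* Write $k=k_j$ and $d=\lceil n/k\rceil$, so that $n\le dk<2n$. A matrix product in which one of the three dimensions is $k$ and the others are $O(n)$ costs $O(n^2k^{\omega-2})$.

*Step 1: diagonal coordinates.* For $u=(U,U')$, let $X(u)=\hat{\mathcal S}^{-*}\Gamma_j^*u$. Then

$$\langle\mathcal C_ju,\tilde u\rangle=\langle X(u),X(\tilde u)\rangle .$$

The matrix $H=\Phi_1^*X(u)\Phi_2$ satisfies

$$\Lambda_1^*H+H\Lambda_2=\Phi_1^*(E_{1j}U+U'E_{2j}^*)\Phi_2 .\tag{16}$$

It can be formed in $O(n^2k^{\omega-2})$ operations, by computing the right side from its factors and dividing entrywise.

*Step 2: a change of nodes.* Choose a real $x_0$ at least as large as the moduli of all entries of $\Lambda_1$ and $\Lambda_2$. Put $x_a=x_0+a$ for $a=1,\dots,d$.

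Partition $\{1,\dots,n\}$ into $k$ nonempty consecutive groups of size at most $d$. For each group, form the Cauchy matrix with entries $1/(x_a-\bar\lambda)$, where $a$ indexes the rows and $\lambda$ runs over the entries of $\Lambda_i$ in that group. It has full column rank, because the nodes are distinct. Let $K_i\in\mathbb C^{dk\times n}$ be the block diagonal matrix with these $k$ blocks, and let $K_i^+$ be a block diagonal left inverse.

With $\Xi=I_k\otimes\operatorname{diag}(x_a)$, we have

$$\Xi K_i-K_i\Lambda_i^*=\Upsilon\Upsilon_0^*,$$

where the $k$ columns of $\Upsilon$ and $\Upsilon_0$ are the indicator vectors of the row groups and column groups, respectively. Hence $\tilde H=K_1HK_2^*$ satisfies

$$\Xi\tilde H+\tilde H\Xi=K_1(\Lambda_1^*H+H\Lambda_2)K_2^*+\Upsilon(\Upsilon_0^*HK_2^*)+(K_1H\Upsilon_0)\Upsilon^* .\tag{17}$$

By (16), the right side is a sum of four products $gh$ with $g\in\mathbb C^{dk\times k}$ and $h\in\mathbb C^{k\times dk}$. In each product one factor is independent of $u$. The other is linear in $u$ and costs $O(n^2k^{\omega-2})$ operations.

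Put $\Psi_i=\Phi_i^{-*}K_i^+$ and $\Omega_i=\Psi_i^*\Psi_i$. Then $X(u)=\Psi_1\tilde H(u)\Psi_2^*$, and so

$$\langle\mathcal C_ju,\tilde u\rangle=\langle\Omega_1\tilde H(u),\ \tilde H(\tilde u)\Omega_2\rangle .$$

Thus $\mathcal C_j=\beta^*\alpha$, where $\alpha(u)=\Omega_1\tilde H(u)$ and $\beta(u)=\tilde H(u)\Omega_2$.

*Step 3: fast products.* Regroup the $dk$ indices into $d$ blocks of size $k$, according to the node $x_a$. A term $gh$ in (17) contributes $g_ah_b/(x_a+x_b)$ to block $(a,b)$ of $\tilde H$, where $g_a$ and $h_b$ are $k\times k$. Its contribution to block row $a$ of $\beta(u)$ is

$$g_a\sum_{b=1}^d\frac{h_b\,\Omega_{2,b}}{x_a+x_b},\tag{18}$$

where $\Omega_{2,b}$ is block row $b$ of $\Omega_2$.

The products with all the $h_b$ and $g_a$ cost $O(d^2k^\omega)=O(n^2k^{\omega-2})$. The summation multiplies $dk^2$ vectors by the $d\times d$ Hankel matrix $[1/(2x_0+a+b)]$. By the fast Fourier transform, this costs $O(n^2\log n)$. The map $\alpha$ is evaluated in the same way, by block columns.

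Every operation performed on data depending on $u$ is a sum, a permutation, an entrywise scaling, a product with a matrix independent of $u$, or a Hankel product. The adjoint of each has the same order of cost. Applying these adjoints in reverse order evaluates $\beta^*$ within the same bound.

*Step 4: preparation.* The matrices $(\Phi_i^*\Phi_i)^{-1}$ are computed once. At each level, $K_i^+$ costs $O(kd^3)$, and $\Omega_i=(K_i^+)^*(\Phi_i^*\Phi_i)^{-1}K_i^+$ costs $O(n^2d)$. Since $d=O(\tau^j)$ and $\tau^{J-1}<n$, the sum over all levels is $O(n^3)$. □

### 3.3. The recursion.

We recall the properties of Chebyshev iteration [15, Chap. 12]. Let $\mathcal A$ and $\mathcal B'$ be positive definite, with the spectrum of $\mathcal B'\mathcal A$ in $[a,b]$, where $0<a<b$. Starting from zero, $\nu$ steps for $\mathcal AX=Y$ with preconditioner $\mathcal B'$ return

$$\big(I-e(\mathcal B'\mathcal A)\big)\mathcal A^{-1}Y,\qquad \max_{[a,b]}|e|\le2\exp\big(-2\nu\sqrt{a/b}\big),\tag{19}$$

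where $e$ is a real polynomial depending only on $a,b,\nu$. The operator in (19) is self-adjoint. Each step applies $\mathcal A$ and $\mathcal B'$ once and forms a bounded number of linear combinations, with coefficients independent of $Y$.

Set $\mathcal B_J=\mathcal M^{-1}$. For $j<J$, let $\mathcal B_j$ be the operator (19) with

$$\mathcal A=\mathcal M_j,\qquad\mathcal B'=\mathcal B_{j+1},\qquad[a,b]=\Big[\frac{2}{657\tau},\ \frac43\Big].$$

**THEOREM 3.3.** *For $0\le j\le J$,*

$$\tfrac23\mathcal M_j^{-1}\preceq\mathcal B_j\preceq\tfrac43\mathcal M_j^{-1}.\tag{20}$$

*The operator $\mathcal B_0$ can be applied in $O(n^\omega)$ operations.*

*Proof.* Inequality (20) is clear for $j=J$. If it holds for $j+1$, then (15) places the spectrum of $\mathcal B_{j+1}\mathcal M_j$ in $[a,b]$. Since $b/a=438\tau\le\nu^2$, (19) gives $|e|\le2\exp(-2)<\frac13$. This proves (20) for $j$.

For the cost, we prove by downward induction that

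$$\mathcal B_j=\mathcal M^{-1}\big(\sigma_jI+\Gamma_j^*\mathcal H_j\Gamma_j\mathcal M^{-1}\big),\tag{21}$$

where $\sigma_j$ is a scalar and $\mathcal H_j$ is a linear map whose cost $T_j$ satisfies

$$T_J=0,\qquad T_j\le\nu\big(T_{j+1}+c\,n^2k_j^{\omega-2}+c\,n^2\log n\big)\tag{22}$$

for a constant $c$. For $j=J$, take $\sigma_J=1$ and $\mathcal H_J=0$.

Let $j<J$. Fix a right side $Y$ and put $w=\Gamma_j\mathcal M^{-1}Y$. For a scalar $s$ and a pair $u=(U,U')$, write

$$[s,u]=sY+\Gamma_j^*u,\qquad z=\Gamma_j\mathcal M^{-1}[s,u]=sw+\mathcal C_ju .$$

We have $\Gamma_{j+1}=\pi\Gamma_j$, where $\pi$ discards rows of $U$ and columns of $U'$. The definition of $\mathcal M_j$ and the induction hypothesis give

$$
\begin{aligned}
\mathcal M_j\,\mathcal M^{-1}[s,u]&=[\,s,\ u-\mathcal D_jz\,],\\
\mathcal B_{j+1}[s,u]&=\mathcal M^{-1}[\,\sigma_{j+1}s,\ \sigma_{j+1}u+\pi^*\mathcal H_{j+1}\pi z\,].
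\end{aligned}\tag{23}
$$

The initial residual is $[1,0]$. By (23), every residual of the Chebyshev iteration has the form $[s,u]$, and every iterate has the form $\mathcal M^{-1}[s,u]$. The iteration can therefore be carried out on the pairs $(s,u)$, with $w$ as its only input.

Throughout, $s$ is independent of $Y$ and $u$ is linear in $w$. The final pair defines $(\sigma_j,\mathcal H_jw)$, which proves (21). Each step uses $\mathcal H_{j+1}$ once and uses $\mathcal C_j$ and $\mathcal D_j$ a bounded number of times. Lemma 3.2 now gives (22).

Finally, we use $k_j\le4n/\tau^j$, (13) and $\tau^{J-1}<n$:

$$T_0\le c\sum_{j<J}\nu^{j+1}\big(4n^\omega\tau^{-j(\omega-2)}+n^2\log n\big)\le8c\nu\,n^\omega+2c\nu\,n^{2+\log_\tau\nu}\log n .$$

This is $O(n^\omega)$, since $\log_\tau\nu<\omega-2$. The remaining operations in (21) for $j=0$ also cost $O(n^\omega)$. □

### 3.4. A starting matrix.

Part (b) of Theorem 2.1 requires a starting error comparable to $\rho_\star$, however small $\rho_\star$ may be. Three Sylvester solves provide one.

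**LEMMA 3.4.** *The Sylvester equations*

$$
\begin{aligned}
\mathcal LX'-W_1^{-1}C_1^*C_1X'&=R_0-W_1^{-1}C_1^*R_1,\\
\mathcal LX''-X''C_2^*C_2W_2^{-1}&=R_0-R_2C_2W_2^{-1},\\
\mathcal SX^{(0)}&=R_0-Z_1X'-X''Z_2
\end{aligned}\tag{24}
$$

*are uniquely solvable, and $\|\mathcal T(X^{(0)}-X_\star)\|\le9(n+1)^{3/2}\rho_\star$.*

*Proof.* Let $\mathcal S'$ be the operator in the first equation. By (3), for every $D$,

$$-2\operatorname{Re}\langle\mathcal S'D,W_1D\rangle=\|W_1D\|^2+\|C_1D\|^2+2\langle (W_1\boxtimes G_2)D,D\rangle .$$

Thus $\mathcal S'$ is injective, and so invertible. The left side is at most $\|\mathcal S'D\|^2+\|W_1D\|^2$, which gives $\|C_1D\|\le\|\mathcal S'D\|$. By (7), it follows that $\|\mathcal LD\|\le(1+\sqrt n)\|\mathcal S'D\|$. With $s=\sqrt{n+1}$, we obtain

$$q_1(D)^{1/2}\le2s\|\mathcal S'D\| .$$

Write $R-\mathcal TX_\star=(r_0,r_1,r_2)$ and take $D=X'-X_\star$. Then $\mathcal S'D=r_0-W_1^{-1}C_1^*r_1$, whose norm is at most $s\rho_\star$ by (7). By (10),

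$$\|Z_1D\|\le(1+s)\,q_1(D)^{1/2}\le4s^3\rho_\star .$$

The mirror argument treats $X''$. Finally,

$$\mathcal S(X^{(0)}-X_\star)=r_0-Z_1(X'-X_\star)-(X''-X_\star)Z_2 .$$

The right side has norm at most $9s^3\rho_\star$, and (9) completes the proof. □

*Proof of Theorem 2.1.* Take $\mathcal B=\mathcal B_0$. The Riccati solutions, the congruences of Definition 2.1, the eigenvectors and the preparation in Lemma 3.2 cost $O(n^3)$ operations. By (15) and (20), the spectrum of $\mathcal{BQ}$ lies in $[4/1971,\ 8/3]$. The ratio of these endpoints is $1314$.

Apply the conjugate gradient method to $\mathcal QX=\mathcal T^*R$ with preconditioner $\mathcal B$. Each step costs $O(n^\omega)$ operations. After $l$ steps, the error $\|\mathcal T(X-X_\star)\|$ is at most $2\exp(-2l/\sqrt{1314})$ times its initial value [15, Chap. 6].

For (a), start from zero and use $\|\mathcal TX_\star\|\le\|R\|$. For (b), compute $X^{(0)}$ by the Bartels–Stewart algorithm and use Lemma 3.4. The residual bound follows from

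$$\|\mathcal TX-R\|^2=\rho_\star^2+\|\mathcal T(X-X_\star)\|^2 .\qquad\square$$

The steps are collected below.

**Multilevel GMRES equation solver.**

- Solve (3) for $Z_i$ and $W_i$, and compute $E_i$ and the characteristic values.
- Perturb and diagonalise $F_i-Z_i$ as in §3.1.
- For $j=0,\dots,J-1$, prepare the matrices $K_i$ and $\Omega_i$ of Lemma 3.2.
- Compute $X^{(0)}$ from (24).
- Run preconditioned conjugate gradients on $\mathcal QX=\mathcal T^*R$ from $X^{(0)}$, applying $\mathcal B_0$ by (21) and (23).

## 4. Other matrix equations.

Neither Hessenberg structure nor a small rank of $C_i$ was used above. Theorem 2.1 therefore covers extended and rational Krylov subspaces as well. It also gives a result for general two-term least squares problems.

**THEOREM 4.1.** *For $i=1,2$, let $\mathsf A_i,\mathsf E_i\in\mathbb C^{N\times n}$ satisfy $\mathsf E_i^*\mathsf A_i+\mathsf A_i^*\mathsf E_i\preceq0$. Suppose that $\mathsf E_i$ and $\mathsf A_i-\mathrm iy\mathsf E_i$ have full column rank for all real $y$. Then*

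$$\min_X\ \|\mathsf A_1X\mathsf E_2^*+\mathsf E_1X\mathsf A_2^*-\mathsf R\|\tag{25}$$

*can be solved with the guarantees and costs of Theorem 2.1, after a reduction costing $O(N^2n)$ operations.*

*Proof.* Compute QR factorisations

$$[\mathsf E_i\ \ \mathsf A_i]=[U_i\ \ U_i']\begin{bmatrix}T_i&F_iT_i\\0&C_iT_i\end{bmatrix},$$

in which $T_i$ is nonsingular and $C_i$ has at most $n$ rows. The hypotheses give Assumption 2.1 for $(F_i,C_i)$. In the variable $\tilde X=T_1XT_2^*$, the square of the objective is $\|\mathcal T\tilde X-R\|^2$ plus a nonnegative constant, where

$$R=(U_1^*\mathsf RU_2,\ U_1'^*\mathsf RU_2,\ U_1^*\mathsf RU_2').\qquad\square$$

When (25) is formed from Arnoldi matrices, their row dimension is at most $2n$, so the reduction is also cubic in $n$. The following cases are included.

**4.1. The discrete-time Lyapunov equation.** Consider $APA^*-P+BB^*=0$, where $\|A\|_2\le1$ and the spectral radius of $A$ is less than one. Take

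$$\mathsf A_i=(A-I)V/\sqrt2,\qquad\mathsf E_i=(A+I)V/\sqrt2,\qquad \mathsf R=-BB^*.$$

Then (25) is the minimum residual problem [6, Problem 4.2], and

$$\mathsf E_i^*\mathsf A_i+\mathsf A_i^*\mathsf E_i=V^*(A^*A-I)V\preceq0 .$$

The rank conditions hold because $A$ has no eigenvalue on the unit circle.

**4.2. The Sylvester equation.** Consider the operator $P\mapsto A_1P+PA_2^*$, where the fields of values of $A_1$ and $-A_2^*$ are disjoint. These sets are compact and convex. Hence there are $\zeta\in\mathbb C$ and $|\theta|=1$ such that $\theta(A_1-\zeta I)$ and $\theta(A_2^*+\zeta I)$ have negative definite Hermitian parts. The shift leaves the operator unchanged, and multiplying the equation by $\theta$ preserves residual norms. Given such a separating line, Theorem 4.1 applies to any two subspaces of dimension $n$.

**4.3. The generalised Lyapunov equation.** Consider $APM+MPA^*+BB^*=0$, where $M\succ0$, $A+A^*\preceq0$ and $M^{-1}A$ is stable. Take $\mathsf A_i=M^{-1/2}AV$ and $\mathsf E_i=M^{1/2}V$. Theorem 4.1 then applies to the residual weighted by $M^{-1/2}$ on both sides.

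## 5. Stable matrices that are not dissipative.

It is natural to ask whether stability alone suffices in Theorem 2.1. In this section we show that, without dissipativity, the first block GMRES step already contains the general multiterm equation

$$\sum_{a=1}^\ell\hat A_aY\hat B_a^*=\hat R,\qquad \hat A_a,\hat B_a,\hat R\in\mathbb C^{r\times r}.\tag{26}$$

Scale the equation so that $\hat A=[\hat A_1\cdots\hat A_\ell]$ and $\hat B=[\hat B_1\cdots\hat B_\ell]$ have spectral norm at most one.

**THEOREM 5.1.** *Suppose that (26) has a unique solution $Y_\star\neq0$. Let $0<\eta\le1/(9\ell)$ and $\varepsilon=\eta^3/(2\sqrt{\ell r})$. In $O(\ell^3r^3)$ operations one can construct complex data (1), with $N=4\ell r$ and $p=2\ell r$, and an orthonormal basis $V$ of the range of $B$, with the following properties.*

(a) *Both $A$ and $V^*AV$ are stable.*

(b) *Let $X_\star$ minimise (2). From any $X$ with $\|\mathcal T(X-X_\star)\|\le\varepsilon\|BB^*\|$, one can compute in $O(\ell^3r^3)$ operations a matrix $Y$ such that*

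$$\Big\|\sum_a\hat A_aY\hat B_a^*-\hat R\Big\|\le6\sqrt{\ell\eta}\,\|Y_\star\| .$$

*Proof.* Let $\mathbf e=[I_r\cdots I_r]^*\in\mathbb C^{\ell r\times r}$ and $\Pi=I-\mathbf{ee}^*/\ell$. Compute Cholesky factorisations

$$
\begin{aligned}
T_1^*T_1&=\Pi+\eta^2I,&\qquad \hat C_1^*\hat C_1&=\hat A^*\hat A+\eta I,\\
T_2^*T_2&=\hat B^*\hat B+\eta I,&\hat C_2^*\hat C_2&=\eta^{-1}\mathbf{ee}^*+\eta I .
\end{aligned}
$$

Put

$$D=-\eta I+\mathrm i\eta^{-2}\operatorname{diag}(I_r,2I_r,\dots,\ell I_r),\qquad F_i=T_iDT_i^{-1},\qquad C_i=\hat C_iT_i^{-1}.$$

The operator $\mathcal L_0H=DH+HD^*$ multiplies block $(a,b)$ of $H$ by $-2\eta+\mathrm i\eta^{-2}(a-b)$. Define

$$\Theta=-T_1^{-*}\,\mathcal L_0^{-*}(\hat A^*\hat R\hat B)\,T_2^{-1},\qquad\beta=\eta^{-5/2}\|\hat R\| .$$

Then $\|\Theta\|\le\beta/2$, so we can factor

$$B_VB_V^*=\begin{bmatrix}\beta I&\Theta\\ \Theta^*&\beta I\end{bmatrix}$$

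with $B_V$ nonsingular. With $F=\operatorname{diag}(F_1,F_2)$ and $C=\operatorname{diag}(C_1,C_2)$, take

$$A=\begin{bmatrix}F&0\\C&-I\end{bmatrix},\qquad B=\begin{bmatrix}B_V\\0\end{bmatrix},\qquad V=\begin{bmatrix}I\\0\end{bmatrix}.$$

All eigenvalues of $F$ have real part $-\eta$, which proves (a).

The objective (2) separates over the four blocks of $X$. Write $X_{12}=T_1HT_2^*$. By the choice of $\Theta$, the part involving $X_{12}$ differs by a constant from

$$
\begin{aligned}
f(H)={}&\|\hat AH\hat B^*-\hat R\|^2+\|T_1(\mathcal L_0H)T_2^*\|^2+\eta^{-1}\|\Pi H\mathbf e\|^2\\
&+\eta\big(\|\hat AH\|^2+\|H\hat B^*\|^2+\|\Pi H\|^2+\|H\mathbf e\|^2\big)+(\eta^2+\eta^3)\|H\|^2 .
\end{aligned}
$$

At $H=I_\ell\otimes Y_\star$, the first and third terms vanish. The second is at most $16\eta^2\ell\|Y_\star\|^2$, and the remaining terms sum to at most $6\eta\ell\|Y_\star\|^2$. Hence $\min f\le8\eta\ell\|Y_\star\|^2$.

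We also have $\|BB^*\|^2\le4\ell r\beta^2$ and $\|\hat R\|^2\le\ell\|Y_\star\|^2$. The matrix $H$ obtained from the given $X$ therefore satisfies

$$f(H)\le\min f+\varepsilon^2\|BB^*\|^2\le9\eta\ell\|Y_\star\|^2 .$$

Split $H=H_d+H_o$ into its block diagonal and off-diagonal parts, and let $Y$ be the mean of its diagonal blocks. The second term of $f$ is at least $\eta^2\cdot\eta\cdot\eta^{-4}\|H_o\|^2$. Thus both $\|H_o\|$ and $\|\Pi H\mathbf e\|$ are at most $\sqrt{\eta f(H)}$. Since $\|H_d-I_\ell\otimes Y\|=\|\Pi H_d\mathbf e\|$ and $\|\mathbf e\|_2=\sqrt\ell$,

$$\|H-I_\ell\otimes Y\|\le(2+\sqrt\ell)\sqrt{\eta f(H)}\le\sqrt{f(H)} .$$

It follows that $\|\hat A(I_\ell\otimes Y)\hat B^*-\hat R\|\le2\sqrt{f(H)}$, which proves (b). □

Suppose, then, that (2) could be solved to accuracy $\varepsilon\|BB^*\|$ in $O(n^3\log(1/\varepsilon))$ operations for all stable $A$. Every nonsingular equation (26) could then be solved to residual $\xi\|Y_\star\|$, for $0<\xi\le\frac12$, in $O(\ell^3r^3\log(\ell r/\xi))$ operations. We know of no such algorithm even for $\ell=3$; see [16], [17] for surveys. Theorem 5.1 is a reduction and gives no unconditional lower bound.

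## 6. Conclusions.

For stable dissipative $A$, the GMRES equation of Jaimoukha and Kasenally can be solved in exact arithmetic with $O(n^3)$ operations per digit of accuracy in the residual. This holds for every block size and every subspace containing the range of $B$, with no dependence on conditioning. The result rests on the decay law (6) and on the linear growth (12) of the truncated operators. Extending it to all stable matrices would also settle the corresponding problem for multiterm equations.

We have not optimised the constants, and we report no numerical experiments. The eigenvector and Cauchy transformations in Lemma 3.2 may be ill conditioned, so a floating point implementation will need further work. The following questions remain.

- Can $\mathcal C_j$ be applied at comparable cost by a numerically stable method?
- Does Theorem 2.1 hold for multiplication exponents $\omega\le5/2$?
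- Can the preparation be updated from one Arnoldi step to the next in $O(n^2p)$ operations, up to logarithmic factors?
- Can (2) be minimised subject to $X\succeq0$, as proposed in [12], at the same cost?
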